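# On the Convergence Rate of Regret Matching⁺ for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret matching⁺ (RM⁺) is a learning rule without step sizes. It is widely used to solve games, and it was recently shown to be an efficient method for non-convex optimization over products of simplices. That theory assumes exact gradients. We determine the worst-case rate of RM⁺ under gradient noise, up to logarithmic factors. First, we prove that for every smooth loss and all noise of bounded variance, the average stationarity gap after $T$ rounds is $\tilde O(T^{-1/6})$. Moreover, we prove that this exponent is exact: in a $6\times3$ common-payoff matrix game with bounded, independent, additive noise, all $T$ iterates have gap $\tilde\Omega(T^{-1/6})$ with constant probability. The sample complexity of RM⁺ is therefore $\tilde\Theta(\varepsilon^{-6})$, whereas tuned projected SGD needs $O(\varepsilon^{-4})$ samples. In addition, we prove that $\tilde O(\varepsilon^{-4})$ samples suffice on a single simplex, and on any product of simplices if the regret vectors are rescaled to a common norm.

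## 1 Introduction

Many learning problems ask for the minimization of a possibly non-convex loss over several probability distributions,
$$
\min_{\theta\in\Theta} g(\theta),\qquad \Theta=\Delta^{d_1}\times\dots\times\Delta^{d_N}, \tag{1}
$$
where $\Delta^{d}$ is the probability simplex in $\mathbb R^{d}$. Examples are potential games, in which each block $\theta^j$ belongs to one player, and decision problems with imperfect recall.

RM⁺ (Tammelin, 2014), a variant of the regret matching of Hart & Mas-Colell (2000), keeps a non-negative regret vector $R^j_n$ for every block. Given an estimate $u_n=(u_n^1,\dots,u_n^N)$ of $\nabla g(\theta_n)$, all blocks are updated simultaneously by
$$
\theta^j_n=\frac{R^j_n}{\|R^j_n\|_1},\qquad r^j_n=\langle\theta^j_n,u^j_n\rangle\mathbf 1-u^j_n,\qquad R^j_{n+1}=[R^j_n+r^j_n]_+ . \tag{2}
$$

Anagnostides et al. (2025) proved that RM⁺ finds stationary points of (1) at a polynomial rate when $u_n=\nabla g(\theta_n)$. In large problems, however, regret-based methods are run on sampled utilities (Lanctot et al., 2009). This raises the question of how many noisy gradients RM⁺ needs, and whether it matches stochastic gradient descent (SGD). To our knowledge, this question has been open.

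Our starting point is the analysis of AdaGrad by Jin, Xing & He (2022). They use the Lyapunov function $g(\theta_n)/S_n^{\epsilon}$, in which the loss is discounted by a power of the algorithm's own increasing accumulator $S_n$. The squared norm of the regret vector is such an accumulator for RM⁺. Two obstacles are new here: the truncation in (2) biases the noise, and the blocks may run on very different time scales. We handle both with the Moreau envelope of the discounted loss. The exponent $\epsilon$ is then no longer a free parameter. Its best value is $1/6$, and this value gives the exact rate.

Our contributions are as follows.

- We prove that stochastic RM⁺ has average stationarity gap $\tilde O(T^{-1/6})$, in expectation and almost surely, with one sample per round and noise of bounded variance.
- We prove a matching lower bound for the best iterate. It holds already in two-player common-payoff games, so the rate is also exact for potential games with noisy payoffs.
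- We prove the rate $\tilde O(T^{-1/4})$ for one simplex, and for a tuning-free modification of RM⁺ on any number of simplices.

Section 2 reviews related work, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Related work

**Convergence of RM⁺:** With exact gradients, Anagnostides et al. (2025) obtained $O(\varepsilon^{-4})$ iterations for (1) under a suitable initialization and $O(\varepsilon^{-8})$ under zero initialization. They also used the monotonicity of the Euclidean norm of the regret vector. Dewasurendra & Jayawardhana (2026) proved constant regret for alternating RM⁺ in potential games and derived faster rates. Lin et al. (2026) showed that the squared Nash gaps of simultaneous RM⁺ are summable in potential games with full expected payoffs. Theorem 2 shows that the behavior under noise is very different.

**Convergence of AdaGrad:** For unconstrained smooth losses, the norm version of AdaGrad (Duchi et al., 2011) attains the rate $\tilde O(T^{-1/4})$ (Ward et al., 2020; Wang et al., 2023). Jin et al. (2022) studied its almost sure convergence. We borrow their discounting. We also follow them and Wang et al. (2023) in charging the correlation between step size and gradient to the increments of the accumulator. None of their theorems is assumed below.

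**Regret matching as a gradient method:** Farina et al. (2021) related RM⁺ to mirror descent, and Zhang et al. (2025) developed the analogy between the regret norm and an adaptive step size. A similar effect is known for scale-invariant networks (Arora et al., 2019). Farina et al. (2023) stabilized RM⁺ by keeping the regret vector away from the origin, which is related to the rescaling in Section 3.3.

**Constrained stochastic optimization:** Davis & Drusvyatskiy (2019) used the Moreau envelope to prove an $O(\varepsilon^{-4})$ bound for tuned projected SGD. This is the optimal dimension-free order without constraints (Arjevani et al., 2023). Alacaoglu et al. (2021) extended the envelope method to adaptive algorithms whose coordinate step sizes all have the same order. The blocks of RM⁺ do not have this property.

## 3 Main results

Below, $\|\cdot\|$ is the Euclidean norm and $d=\max_jd_j$. The symbol $\mathbb E_n$ denotes expectation conditional on everything that precedes $u_n$.

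**Definition 1 (Stationarity gap).** For $\theta\in\Theta$, let $\operatorname{Gap}(\theta)=\max_{\theta'\in\Theta}\langle\nabla g(\theta),\theta-\theta'\rangle$.

The gap is a sum of non-negative block terms and vanishes exactly at the KKT points of (1). In a potential game with potential $\Phi$, take $g=\max\Phi-\Phi$. The gap is then the sum of the players' gains from best responding.

**Assumption 1 (Noise).** $\mathbb E_nu_n=\nabla g(\theta_n)$ and $\mathbb E_n\|u_n-\nabla g(\theta_n)\|^2\le\sigma^2$.

**Assumption 2 (Loss function).** The loss $g$ is continuously differentiable near $\Theta$. On $\Theta$, it is non-negative and its gradient is $c$-Lipschitz.

Adding a multiple of $\mathbf 1$ to $u^j_n$ does not change (2). Hence Assumption 1 covers potential games in which players observe their payoff vectors against sampled opponents, with or without further noise.

### 3.1 Convergence rate of RM⁺

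Put
$$
\rho^j_n=\|R^j_n\|,\qquad y^j_n=R^j_n/\rho^j_n,\qquad S_n=\sum_j(\rho^j_n)^2 .
$$
The following lemma shows that $y^j_n$ moves like an AdaGrad iterate with accumulator $(\rho^j_n)^2$. It applies to (2) because $\langle R^j_n,r^j_n\rangle=0$.

**Lemma 1.** *Let $R\ge0$, $R\ne0$, $\langle R,r\rangle=0$ and $R'=[R+r]_+$. Let $\rho,\rho'$ be the norms of $R,R'$, and put $y=R/\rho$, $y'=R'/\rho'$ and $q=1-\rho/\rho'$. Then*

1. *$\rho^2+\|R'-R\|^2\le\rho'^2\le\rho^2+\|r\|^2$;*
2. *$\|y'-y\|^2\le2q$;*
3. *$\langle v,y'-y\rangle\ge(1-q)\langle v-y,r\rangle/\rho-q$ for every $v\ge0$ with $\|v\|\le1$.*

*Proof.* We have $R'\ge R+r$ coordinatewise, so $\langle R,R'\rangle\ge\rho^2$. This gives the first inequality in 1) and $\langle y,y'\rangle\ge\rho/\rho'$, which is 2). The second inequality in 1) follows from $\|R'\|\le\|R+r\|$. Finally, $\langle v,y'\rangle\ge(\rho\langle v,y\rangle+\langle v,r\rangle)/\rho'$. Since $\langle v,y\rangle\le1$ and $\langle y,r\rangle=0$, this gives 3). ∎

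**Theorem 1.** *Consider RM⁺ in (2) with deterministic non-zero initial vectors $R^j_1\ge0$. If Assumptions 1–2 hold, then for all $T\ge2$,*
$$
\mathbb E\sum_{n=1}^T\frac{\operatorname{Gap}(\theta_n)^2}{S_n^{2/3}}\le C\ln T,\qquad
\mathbb E\Big(\frac1T\sum_{n=1}^T\operatorname{Gap}(\theta_n)^2\Big)^{1/2}\le \frac{C\sqrt{\ln T}}{T^{1/6}} .
$$
*Moreover, $\frac1T\sum_{n\le T}\operatorname{Gap}(\theta_n)^2=o(T^{-1/3}\ln^2T)$ almost surely. The constant $C$ depends only on $N$, $d$, $c$, $\sigma$, $R_1$ and upper bounds on $g$ and $\|\nabla g\|$ over $\Theta$.*

A uniformly chosen iterate thus has expected gap at most $\varepsilon$ after $O(\varepsilon^{-6}\ln^3(1/\varepsilon))$ rounds. The condition $R_1^j\ne0$ corresponds to a positive initial accumulator in AdaGrad. Under zero initialization, the theorem applies conditionally from the first round in which all regret vectors are non-zero.

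### 3.2 Lower bound for RM⁺

The exponent $1/6$ is worse than the exponent $1/4$ of SGD. The next theorem shows that the loss is caused by the algorithm.

**Theorem 2.** *There is an absolute constant $c_1>0$ such that the following holds for all large $T$. There is a two-player common-payoff game with $6\times3$ actions, satisfying $0\le g\le2$, $\|\nabla g\|\le1$ and Assumption 2 with $c=1$. There are independent, centered random vectors $\zeta_n$ with $\|\zeta_n\|\le17$. For every $b\in[0,1]$, RM⁺ with $u_n=\nabla g(\theta_n)+\zeta_n$, initial regrets $R^j_1=b\mathbf 1$ and uniform initial strategies satisfies*
$$
\mathbb P\Big(\min_{n\le T}\operatorname{Gap}(\theta_n)\ge\frac{c_1}{T^{1/6}(\ln T)^{19}}\Big)\ge\frac13 .
$$

The case $b=0$ is the customary zero initialization. Since every iterate is bad, no rule for selecting an iterate can improve the exponent. The variance of $\zeta_n$ depends on $n$. With a third player, the noise can instead be a fixed function of the query point and an i.i.d. sign (Appendix C.4).

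The mechanism is as follows. Truncation turns centered noise on a slightly inferior action of player 1 into a small positive probability for that action. Player 2 receives almost no noise, so its regret vector stays short and it reacts strongly to this probability. Its reaction changes which action is best for player 1. Player 1 has a long regret vector and is too slow to profit before the next change.

### 3.3 Convergence rate of synchronized RM⁺

This mechanism needs regret vectors of very different lengths. *Synchronized RM⁺* starts from non-zero vectors $R^j_1\ge0$ of equal norm and replaces the last step of (2) by
$$
\hat R^j_{n+1}=[R^j_n+r^j_n]_+,\qquad R^j_{n+1}=\frac{\max_i\|\hat R^i_{n+1}\|}{\|\hat R^j_{n+1}\|}\,\hat R^j_{n+1}. \tag{3}
$$
The rescaling has no parameter and shares one number per round. For $N=1$, it does nothing, and (3) is RM⁺.

**Theorem 3.** *Consider synchronized RM⁺ in (3). If Assumptions 1–2 hold, then for all $T\ge2$, with $C$ depending on the same quantities as in Theorem 1,*
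$$
\mathbb E\Big(\frac1T\sum_{n=1}^T\operatorname{Gap}(\theta_n)^2\Big)^{1/2}\le \frac{C\sqrt{\ln T}}{T^{1/4}} .
$$

Thus RM⁺ matches tuned projected SGD up to logarithms on one simplex, and fails to do so on two.

## 4 Conclusion and Future Work

We showed that the worst-case sample complexity of RM⁺ is $\tilde\Theta(\varepsilon^{-6})$, both for smooth optimization over products of simplices and for potential games with noisy payoffs. Equalizing the regret norms improves it to $\tilde O(\varepsilon^{-4})$. We have not optimized the logarithmic factors. Our lower bound also leaves open whether RM⁺ is faster under more special noise, such as identically distributed additive noise.

## A Appendix Outline

Appendix B proves the upper bounds, Theorems 1 and 3. Appendix C proves the lower bound, Theorem 2. Each begins with its auxiliary lemmas and a proof outline.

## B Convergence rates of RM⁺ and synchronized RM⁺

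In this section, $C$ denotes constants with the dependence stated in Theorem 1. Both algorithms are treated together. Let
$$
q^j_n=1-\rho^j_n/\|[R^j_n+r^j_n]_+\|\in[0,1),\qquad Q_n=\sum_jq^j_n .
$$
Rescaling does not change $y_{n+1}$, so parts 2) and 3) of Lemma 1 hold for both algorithms. Since $\|r^j_n\|\le(1+\sqrt d)\|u^j_n\|$, there is a constant $M$ with $\mathbb E_n\|r_n\|^2\le M$.

The points $y_n$ lie in the compact convex set
$$
\mathcal Y=\prod_j\{y^j\ge0:\ \|y^j\|\le1\le\langle\mathbf 1,y^j\rangle\}.
$$
Let $\Pi$ be the Euclidean projection onto $\mathcal Y$. For $y\in\mathcal Y$, put $s^j=\langle\mathbf 1,y^j\rangle\in[1,\sqrt d]$ and $f(y)=g(y^1/s^1,\dots,y^N/s^N)$. The normalization is smooth on $\mathcal Y$. Hence $f\ge0$ has a bounded, $L$-Lipschitz gradient for some $L\le C$. By the chain rule,
$$
\mathbb E_nr^j_n=\langle\theta^j_n,\nabla_jg(\theta_n)\rangle\mathbf 1-\nabla_jg(\theta_n)=-s^j_n\nabla_jf(y_n). \tag{4}
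$$

Fix $\epsilon\ge0$ and set
$$
\lambda_n=\max\{1,2\sqrt dL\}\Big(\frac{S_n}{S_1}\Big)^{\epsilon},\qquad
V_n=\min_{z\in\mathcal Y}\Big\{\frac{f(z)}{\lambda_n}+\frac12\|z-y_n\|^2\Big\}. \tag{5}
$$
By Lemma 1, $\lambda_n$ is non-decreasing. The problem in (5) is strongly convex. Its minimizer satisfies $z_n=\Pi(y_n-\nabla f(z_n)/\lambda_n)$. We also define
$$
v_n=\Pi(y_n-\nabla f(y_n)/\lambda_n),\qquad D_n=\lambda_n(v_n-y_n).
$$

**Lemma 2.** *For $T\ge2$, $\mathbb ES_T\le CT$ and $\mathbb E\sum_{n\le T}Q_n\le C\ln T$.*

**Lemma 3.** *We have $\operatorname{Gap}(\theta_n)\le C\|D_n\|$, $\|D_n\|\le2\lambda_n\|z_n-y_n\|$ and $\|z_n-v_n\|\le2L\|D_n\|/\lambda_n^2$.*

**Lemma 4.** *Let $v\in\mathcal Y$ be determined before $u_n$ is drawn, and put $H=\lambda_n(v-y_n)$. Then*
$$
\mathbb E_nV_{n+1}\le V_n-\sum_j\frac{\langle H^j,\mathbb E_nr^j_n\rangle-\frac14\|H^j\|^2}{\lambda_n\rho^j_n}+\|z_n-v\|\,\mathbb E_n\|y_{n+1}-y_n\|+C\,\mathbb E_nQ_n .
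$$

### B.1 Proof Outline of Theorems 1 and 3

*Step 1:* The function $V_n$ is the Moreau envelope of the discounted loss. Increasing the discount can only decrease it, so no independence between $\lambda_{n+1}$ and $u_n$ is needed. This leads to Lemma 4.

*Step 2:* The usual choice in Lemma 4 is $v=z_n$. It makes the sum of the numerators non-negative. This suffices when the norms $\rho^j_n$ are equal, and it gives Theorem 3 with $\epsilon=0$.

*Step 3:* For unequal norms, each numerator must be non-negative, so we take $v=v_n$. The mismatch $z_n-v_n$ then costs $CS_n^{1/2-3\epsilon}Q_n$. The smallest exponent for which Lemma 2 controls this cost is $\epsilon=1/6$.

### B.2 Proof of Lemma 2

By Lemma 1, both algorithms satisfy $S_{n+1}\le S_n+N\|r_n\|^2$, which gives the first claim. Since $1-1/t\le\ln t$, we have $q^j_n\le\ln(\rho^j_{n+1}/\rho^j_n)$. Hence $\sum_{n\le T}q^j_n\le\ln(\sqrt{S_{T+1}}/\rho^j_1)$. Jensen's inequality gives the second claim. ∎

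### B.3 Proof of Lemma 3

We drop the index $n$. Let $e$ be a vertex of $\Theta$, and note that $e\in\mathcal Y$. The projection inequality gives $\langle-\nabla_jf(y),e^j-v^j\rangle\le\langle D^j,e^j-v^j\rangle$. By (4), $\langle\nabla_jf(y),y^j\rangle=0$, and therefore
$$
\langle\nabla_jg(\theta),\theta^j-e^j\rangle=s^j\langle-\nabla_jf(y),e^j-y^j\rangle\le\sqrt d\,\big(2+\|\nabla_jf(y)\|/\lambda\big)\|D^j\| .
$$
Summing over $j$ and maximizing over $e$ proves the first claim.

Since $\Pi$ is non-expansive, $\|z-v\|\le(L/\lambda)\|z-y\|\le\frac12\|z-y\|$. Thus $\frac12\|z-y\|\le\|v-y\|\le2\|z-y\|$, and the other two claims follow. ∎

### B.4 Proof of Lemma 4

Use $z_n$ as a candidate in the definition of $V_{n+1}$. Since $f\ge0$, $\lambda_{n+1}\ge\lambda_n$ and $\|y_{n+1}\|=\|y_n\|$,
$$
V_{n+1}-V_n\le-\langle z_n,y_{n+1}-y_n\rangle\le\|z_n-v\|\,\|y_{n+1}-y_n\|-\langle v,y_{n+1}-y_n\rangle .
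$$
Part 3) of Lemma 1 gives
$$
-\langle v,y_{n+1}-y_n\rangle\le Q_n-\sum_j\frac{(1-q^j_n)\langle H^j,r^j_n\rangle}{\lambda_n\rho^j_n}.
$$
By the Cauchy–Schwarz inequality and $(q^j_n)^2\le q^j_n$,
$$
\mathbb E_n\big[q^j_n\langle H^j,r^j_n\rangle\big]\le\|H^j\|\sqrt{M\,\mathbb E_nq^j_n}\le\tfrac14\|H^j\|^2+M\,\mathbb E_nq^j_n .
$$
Take conditional expectations and use $\lambda_n\rho^j_n\ge\rho^j_1$ on the last term. ∎

### B.5 Proof of Theorem 1

Take $\epsilon=1/6$ and $v=v_n$, so that $H=D_n$. The set $\mathcal Y$ is a product, so the projection inequality gives $\langle D^j_n,-\nabla_jf(y_n)\rangle\ge\|D^j_n\|^2$ in each block. By (4) and $s^j_n\ge1$, the $j$-th numerator in Lemma 4 is at least $\frac34\|D^j_n\|^2$. Since $\rho^j_n\le\sqrt{S_n}$, the sum in Lemma 4 is at least $\frac34\|D_n\|^2/(\lambda_n\sqrt{S_n})$.

By Lemma 3 and Young's inequality,
$$
\|z_n-v_n\|\,\|y_{n+1}-y_n\|\le\frac{\|D_n\|^2}{4\lambda_n\sqrt{S_n}}+\frac{4L^2\sqrt{S_n}}{\lambda_n^3}\|y_{n+1}-y_n\|^2 .
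$$
The ratio $\sqrt{S_n}/\lambda_n^3$ is constant because $\epsilon=1/6$. Also $\|y_{n+1}-y_n\|^2\le2Q_n$ by Lemma 1. Using Lemma 3 once more, we obtain
$$
\mathbb E_nV_{n+1}\le V_n-\frac{\operatorname{Gap}(\theta_n)^2}{CS_n^{2/3}}+C\,\mathbb E_nQ_n .
$$

Let $A_T=\sum_{n\le T}\operatorname{Gap}(\theta_n)^2/S_n^{2/3}$. We have $V_1\le g(\theta_1)$ and $V_{T+1}\ge0$. Summation and Lemma 2 give $\mathbb EA_T\le C\ln T$.

Next, $\sum_{n\le T}\operatorname{Gap}(\theta_n)^2\le A_TS_T^{2/3}$. The Cauchy–Schwarz and Jensen inequalities give
$$
\mathbb E\big(A_TS_T^{2/3}\big)^{1/2}\le(\mathbb EA_T)^{1/2}(\mathbb ES_T)^{1/3}\le CT^{1/3}\sqrt{\ln T}.
$$
Dividing by $\sqrt T$ proves the second bound.

Finally, apply Markov's inequality and the Borel–Cantelli lemma to $S_T$ along $T=2^k$ and to $A_T$ along $T=2^{2^k}$. Both sequences are non-decreasing, so $S_T=O(T\ln^{1.1}T)$ and $A_T=O(\ln^{1.1}T)$ almost surely. Hence $A_TS_T^{2/3}=o(T^{2/3}\ln^2T)$ almost surely. ∎

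### B.6 Proof of Theorem 3

Take $\epsilon=0$, so that $\lambda_n=\lambda$ is constant, and take $v=z_n$. Then $H=\lambda(z_n-y_n)$, and the projection inequality gives $\langle H^j,-\nabla_jf(z_n)\rangle\ge\|H^j\|^2$. By (4),
$$
\sum_j\langle H^j,\mathbb E_nr^j_n\rangle\ge\|H\|^2-\sqrt d\,\|H\|\,L\|z_n-y_n\|\ge\tfrac12\|H\|^2 .
$$
All the denominators in Lemma 4 equal $\lambda\sqrt{S_n/N}$, and the mismatch term vanishes. Lemma 3 gives $\operatorname{Gap}(\theta_n)\le C\|H\|$. Summing as in B.5, we get
$$
\mathbb E\sum_{n\le T}\frac{\operatorname{Gap}(\theta_n)^2}{\sqrt{S_n}}\le C\ln T .
$$
The Cauchy–Schwarz inequality and $\mathbb E\sqrt{S_T}\le C\sqrt T$ complete the proof. ∎

## C Lower bound for RM⁺

In this section, $C$ denotes absolute constants, $\asymp$ means equality up to absolute constant factors, and $T$ is sufficiently large. With an absolute constant $C_0$ chosen in Lemma 5, put
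$$
h=T^{-1/6},\quad \ell=\lceil C_0\ln T\rceil,\quad\omega=\ell^3,\quad K=\ell^6,\quad\delta=\ell^{-13},\quad J=\Big\lceil\frac{K^2}{\ell h^2}\Big\rceil .
$$
Note that $h$ times any fixed power of $\ell$ tends to zero.

**The game.** Each player has a default action $o$. The other five actions of player 1 have probabilities $p_0,p_1,p_2,w_0,w_1$. The other two actions of player 2 have probabilities $x_0,x_1$. Let
$$
g=1+\frac1K\Big[h(p_0+p_1+p_2)-\delta h(w_0+w_1)+\sum_{i=0,1}x_i(\omega p_2+w_i-p_i)\Big]. \tag{6}
$$
This function is affine in each block, so it is the expected loss of a $6\times3$ common-payoff game. Its first and second derivatives are $O(\omega/K)=o(1)$. Thus it satisfies the bounds stated in Theorem 2.

**The schedule.** Divide the rounds $n\ge2$ into *stages* $k=49,50,\dots$.

- Stage $k$ consists of $J$ *cycles*.
- A cycle consists of four *phases*, of types $0,2,1,2$ in this order.
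- A phase of stage $k$ consists of three *parts* of $2\ell k$ rounds each.

A phase of type $i\in\{0,1\}$ together with the next phase is called an *$i$-half-cycle*.

We consider only the cycles that begin by round $T$. Stage $k$ lasts at least $24K^2k/h^2$ rounds and $T=h^{-6}$. Hence these cycles have $k\le h^{-2}$, and they end by round $2T$.

**The noise.** Let $\xi_1,\xi_2,\dots$ be independent uniform signs. In round 1, the noise is $-12\xi_1$ in coordinate $o$ of each player. In a phase of type $i$ in stage $k$, it is $-h\sqrt k\,\xi_n/K$ in coordinate $p_i$. In all other coordinates, and after the cycles considered, it is zero. Thus $\|\zeta_n\|\le17$.

Let $\mathcal E$ be the event that $\xi_1=1$ and that every phase, with $k$ denoting its stage, has the following properties.

- **(E1)** Every sum of $\sqrt k\,\xi_n-\frac12$ over consecutive rounds of the phase is at most $\ell k$.
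- **(E2)** At least one third of the signs in the phase are positive.
- **(E3)** Split the middle part into $\ell$ segments of $2k$ rounds. In some segment, the sum of the first $t$ signs is at least $5\sqrt k$ for all $k\le t\le2k$.

**Lemma 5.** *If $C_0$ is large enough, then $\mathbb P(\mathcal E)\ge1/3$.*

**Lemma 6.** *On $\mathcal E$, every round of an $i$-half-cycle satisfies*
$$
x_{1-i}\le\delta h/4,\qquad x_0+x_1\le h/4,\qquad w_0+w_1\le1/4 .
$$

### C.1 Proof Outline of Theorem 2

*Step 1:* In a phase of type $i\in\{0,1\}$, the noise makes $p_i$ positive, and player 2 responds by raising $x_i$. The next phase makes $p_2$ positive, which returns $x_i$ to zero.

*Step 2:* Action $w_i$ is profitable when $x_i$ is close to zero. The regret it collects is erased each time $x_i$ is raised, so $w_i$ stays small.

*Step 3:* The two coordinates $x_0,x_1$ are never raised together. Player 1 therefore always has a profitable action that it hardly plays.

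### C.2 Proof of Lemma 5

Since $\cosh(k^{-1/2})\le e^{1/(2k)}$, the process $\exp\big(k^{-1}\sum(\sqrt k\,\xi_n-\frac12)\big)$ is a supermartingale within a phase. By the maximal inequality, (E1) fails for a given starting round with probability at most $e^{-\ell}$. By Hoeffding's inequality, (E2) fails in a given phase with probability at most $e^{-\ell k/3}\le e^{-\ell}$.

The probability that $k$ signs have sum at least $7\sqrt k$ is positive for every $k\ge49$, and it has a positive limit. By Kolmogorov's inequality, all partial sums of the next $k$ signs are at least $-2\sqrt k$ with probability at least $3/4$. So each segment satisfies the condition in (E3) with probability at least an absolute constant $c_0>0$, independently of the others.

The total failure probability of (E1)–(E3) is at most $2T(2e^{-\ell}+(1-c_0)^\ell)$. This is at most $1/6$ for large $C_0$. Since $\mathbb P(\xi_1=1)=1/2$, the lemma follows. ∎

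### C.3 Proof of Lemma 6

In round 1, the regret increment of player 1 is $10+o(1)$ at $o$ and $-2+o(1)$ elsewhere. For player 2, the values are $8+o(1)$ and $-4+o(1)$. Since $b\le1$, both vectors $R^j_2$ are supported on $o$ and have norm in $[7,12]$.

Let $P_i,W_i,X_i$ be the coordinates of $KR^1_n$ and $KR^2_n$ that correspond to $p_i,w_i,x_i$. Put
$$
Z=\|KR^1_n\|_1,\qquad Z'=\|KR^2_n\|_1,\qquad\mu=K\langle\theta^1_n,u^1_n\rangle,\qquad\mu'=K\langle\theta^2_n,u^2_n\rangle .
$$
Thus $p_i=P_i/Z$, $w_i=W_i/Z$ and $x_i=X_i/Z'$. Let $\eta_i=h\sqrt k\,\xi_n$ in phases of type $i$, and $\eta_i=0$ otherwise. For $n\ge2$ and $i\in\{0,1\}$, the update (2) reads
$$
\begin{aligned}
P_i&\leftarrow[P_i-h+x_i+\mu+\eta_i]_+, & P_2&\leftarrow[P_2-h-\omega(x_0+x_1)+\mu+\eta_2]_+,\\
W_i&\leftarrow[W_i+\delta h-x_i+\mu]_+, & X_i&\leftarrow[X_i+p_i-w_i-\omega p_2+\mu']_+ .
\end{aligned}\tag{7}
$$
The *increment* of a coordinate means the quantity added to it before truncation.

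We prove by induction that in every round, with $k$ the current stage,
$$
P_0,P_1,P_2\le\ell kh,\qquad W_0,W_1\le kh/\ell^2,\qquad\omega(x_0+x_1)\le h/4,\qquad|\mu|\le\delta h. \tag{8}
$$
All the left-hand sides vanish in round 2. Assume (8) in rounds $2,\dots,n$. The following steps describe the updates in these rounds, and hence the states up to round $n+1$. A statement about a phase refers to the portion already played. No constant depends on $n$.

**(a) The norm of player 1.** By (8), each increment of $P_0,P_1,P_2$, with its noise removed, lies in $[-2h,-h/2]$. Every coordinate of $Ku^1$ is at most $2h\sqrt k$ in absolute value, so $\|Kr^1\|\le Ch\sqrt k$. In a round with a positive sign, the noisy coordinate rises by at least $h\sqrt k/2$.

By Lemma 1 and (E2), a complete stage $k$ therefore adds an amount $\asymp J\ell k\cdot h^2k\asymp K^2k^2$ to $\|KR^1\|^2$. An incomplete stage adds between $0$ and $CK^2k^2$. The initial value is $\asymp K^2$, so
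$$
Z\asymp Kk^{3/2}. \tag{9}
$$
Put $U=h\sqrt k/K$, so that $kh/Z\asymp U/k$. In rounds up to $n$, (8) and (9) give
$$
p_i\le\frac{C\ell U}{k},\qquad w_i\le\frac{CU}{\ell^2k},\qquad\|Ku^2\|\le\frac{C\ell^4U}{k},\qquad|\mu'|\le\frac{C\ell hU}{k}. \tag{10}
$$
The last bound uses $u^2(o)=0$ and $x_0+x_1\le h/\ell^3$.

**(b) The coordinates $P_i$.** Without noise, $P_i$ falls by at least $h/2$ per round until it reaches zero. Hence, in every phase, the two coordinates $P_i$ without noise vanish from the end of the first part on. Consecutive phases have different types, so the noisy coordinate starts each phase at zero. By (E1), it stays at most $\ell kh$. This proves the first bound in (8) at round $n+1$.

By (E3), the middle part of a phase of type $i$ contains $k$ consecutive rounds with $P_i\ge5kh-4kh=kh$. We call these rounds the *pulse*. During the pulse, $p_i\ge U/(Ck)$, and the other two of $p_0,p_1,p_2$ are zero.

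**(c) The norm of player 2.** During a pulse of type $i\in\{0,1\}$, (7) and (10) show that $X_i$ rises by at least $U/(Ck)$ per round. By Lemma 1, a complete cycle thus adds at least $U^2/(Ck)=h^2/(CK^2)$ to $\|KR^2\|^2$. By (10), a cycle adds at most $C\ell^9h^2/K^2$. A complete stage therefore adds between $1/(C\ell)$ and $C\ell^8$. The initial value is $\asymp K^2$, so
$$
\frac1C\sqrt{k/\ell}\le Z'\le CK\sqrt k . \tag{11}
$$

**(d) The coordinates $X_i$.** By (10), the sum of $|\mu'|$ over a half-cycle is at most $\gamma U$, where $\gamma=C\ell^2h$. We claim that every half-cycle starts with $X_0,X_1\le\gamma U$. This holds for the first one.

Suppose that it holds for some $i$-half-cycle. By (b), $p_{1-i}=0$ throughout this half-cycle. Hence (7) and (10) give, throughout it,
$$
X_{1-i}\le2\gamma U,\qquad X_i\le C\ell^2U. \tag{12}
$$
In each round of its type-2 pulse, the increments of both coordinates are at most $-\omega U/(Ck)$. Since $\omega=\ell^3$, (12) shows that both coordinates are zero at the end of this pulse. For the rest of the half-cycle, $p_0=p_1=0$, so only $\mu'$ can raise them. Since $U$ is non-decreasing in $k$, the claim holds for the next half-cycle.

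Now (11) and (12) give
$$
\omega(x_0+x_1)\le\frac{C\ell^{11/2}h}{K}\le\frac h4,\qquad x_{1-i}\le\frac{C\ell^{5/2}h^2}{K}\le\frac{\delta h}4 . \tag{13}
$$
This proves the third bound in (8) at round $n+1$.

At the end of a pulse of type $i\in\{0,1\}$, we have $X_i\ge U/C$ by (c). In the rest of that phase $p_2=0$, so by (10), $X_i$ loses at most $CU/\ell+\gamma U=o(U)$. By (11), throughout the last part of the phase,
$$
x_i\ge\frac{h}{CK^2}=\frac{\ell\delta h}{C}. \tag{14}
$$

**(e) The coordinates $W_i$.** We claim that $W_i=0$ at the end of each phase of type $i$, as it is in round 2. At most $24\ell k$ rounds separate two such times, and each increment is at most $2\delta h$. Starting from zero, we therefore have
$$
W_i\le48\delta\ell kh\le kh/\ell^2
$$
until the next such time. By (14), the increments in the last part of a phase of type $i$ are at most $-\ell\delta h/C$. This part has $2\ell k$ rounds, and $2\ell^2\delta kh/C\ge48\delta\ell kh$. So $W_i$ returns to zero. This proves the claim and the second bound in (8) at round $n+1$.

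**(f) The mean $\mu$.** At round $n+1$, we now have (9) and the first three bounds in (8). Since $u^1(o)=0$,
$$
|\mu|\le2h\sqrt k\,(p_0+p_1+p_2+w_0+w_1)\le\frac{C\ell h^2}{K}\le\delta h .
$$
This completes the induction. The lemma follows from (10) and (13). ∎

### C.4 Proof of Theorem 2

In round 1, $K\nabla_2g=(0,\omega/6,\omega/6)$, so $K\operatorname{Gap}(\theta_1)\ge\omega/9\ge\delta h/2$.

Now work on $\mathcal E$ and consider a round of an $i$-half-cycle. By Lemma 6, the coordinate $w_{1-i}$ of $K\nabla_1g$ satisfies
$$
x_{1-i}-\delta h\le-\tfrac34\delta h .
$$
The coordinates $o,p_0,p_1,p_2$ of $K\nabla_1g$ are non-negative, and the other two are at least $-\delta h$. Hence
$$
\langle\theta^1_n,K\nabla_1g(\theta_n)\rangle\ge-\delta h(w_0+w_1)\ge-\tfrac14\delta h .
$$
Therefore, for every $n\le T$,
$$
\operatorname{Gap}(\theta_n)\ge\frac{\delta h}{2K}=\frac{1}{2\,T^{1/6}\ell^{19}} .
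$$
Lemma 5 completes the proof. ∎

**A time-independent oracle.** Add a third player with two actions, and add $T^{-2}\theta^3(o)$ to (6). Give this player the noise $-12\xi_1$ at $o$ in round 1 and no noise afterwards. On $\{\xi_1=1\}$, its trajectory is deterministic. The probability of its second action is $1/2$ in round 1 and $0$ in round 2. It then increases strictly and stays below $1/2$ until round $2T$.

The round number can thus be read from $\theta^3_n$. Define the noise by the schedule above at query points with these values of $\theta^3$, and as zero elsewhere. It is then a fixed function of $(\theta_n,\xi_n)$. On $\mathcal E$, the first two players move exactly as before, so the same lower bound holds.
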